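# Features dig moats: a theory of negative transfer between the lazy and rich regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

A network pretrained in the rich regime keeps only the features of its source task, which limits what a linear probe can learn afterwards. A natural remedy is to anchor the weights to their initialization. We ask which features an anchored network still loses. For infinitely wide two-layer ReLU networks that fit a finite teacher with the least anchoring penalty, the lost features are those *closest* to the learned ones. We prove that at every anchoring strength, pretraining empties an open set of directions next to a source neuron, which we call the *moat*. Targets with a neuron in the moat suffer negative transfer for all large datasets, and on some three-neuron targets a linear probe is barely better than predicting zero. For even teachers we find the pretrained network exactly and identify a discontinuous transition in transferability. We also compute the irreducible error across the moat, within a factor of two in even dimensions. It vanishes for targets identical or orthogonal to the source and is positive for nearly identical ones. As the anchoring strength $\lambda$ grows, the error on a random neuron in $d$ dimensions is $O(\lambda^{-1/2})$, while the worst error decays only as $\lambda^{-3/(2d)}$.

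## 1. Introduction

The risk of a linear probe is at least the squared distance from the target to the pretrained feature space. Tahir, Ganguli and Rotskoff (2025) made this irreducible error the basis of a theory of transfer. In their deep linear model it equals $\sin^2\theta$, where $\theta$ is the angle between the tasks. In their ReLU experiments it arises because the learned kernel collapses onto the neurons of the source teacher. They end with a proposed cure: penalize the distance of each hidden weight from its random initial value. In their Figure 9, a tuned penalty removes negative transfer.

This raises a question about the feature space itself. An infinitely wide network starts with a neuron in every direction. Which directions are left after anchored pretraining? Linear models suggest that all of them survive, with extra weight on the source.

We show that ReLU networks behave differently. To build a source neuron, the network recruits the neurons that are cheapest to move, and these are the ones that started nearby. Their original positions are left empty. A new task can still find features far from the source, but it cannot find slight variations of the source features.

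### Related Work

**Transfer learning in solvable models.** The closest theory of transfer between the lazy and rich regimes is that of Lauditi et al. (2025). For linear networks with infinite source data, they find that the pretrained kernel is the initial kernel plus a spike. Probing it is never worse than probing the initial kernel, and it improves monotonically with task alignment. Both conclusions fail in our nonlinear model. Lippl and Lindsey (2024), Anguita et al. (2026) and Boursier and Flammarion (2026) study how fine-tuning reuses or extends pretrained features. Lee et al. (2021) find that intermediate task similarity is the most harmful for *forgetting*. Our non-monotonicity concerns what the frozen features can represent.

**Distance to initialization.** Chen et al. (2022) and Neumayer et al. (2023) formulate this penalty at infinite width through optimal transport. The latter prove that it interpolates between the kernel and rich regimes, and we adopt their static viewpoint. Tansley and Cartis (2026) show that, for bounded analytic activations, finite data and a positive penalty, the optimal neuron law inherits a density from the initialization. To our knowledge, earlier work does not determine which directions this law omits or what the omission costs. Petrini et al. (2022) show that fully sparse features can generalize poorly. Our effect persists arbitrarily far toward the lazy regime.

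**Mathematical tools.** The cells in our exact solution are the truncated power cells of semi-discrete transport (Aurenhammer et al., 1998; Bourne et al., 2018). The link between ReLU kernels and Sobolev spaces is known (Bach, 2017), as is the link between interpolation and Green functions (Kimeldorf and Wahba, 1970). We obtain constants independent of dimension by comparing the ReLU kernel with a conformally covariant operator and applying the formula of Boggio (1905).

### Our contributions

- For even teachers, we solve anchored pretraining exactly at every anchoring strength.
- We compute the irreducible error of linear transfer as a function of task similarity and derive the phase diagram.
- For general ReLU teachers, we prove that no finite anchoring strength eliminates negative transfer.
- We find the sharp exponent with which anchoring repairs the worst single-neuron target. It suffers a curse of dimensionality that typical targets avoid.

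## 2. General theoretical setting

Let $d\ge4$ and $x\sim\mathcal N(0,I_d)$, and let $\|\cdot\|$ be the corresponding $L_2$ norm. Let $\tau$ be the uniform probability measure on $S=\mathbb S^{d-1}$, and write $\sigma_w(x)=\max\{0,w\cdot x\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

**Assumption 2.1.** The source is a *teacher*, meaning a function
$$f_{\rm s}=\sum_{j=1}^k\big(a_j^+\sigma_{u_j}+a_j^-\sigma_{-u_j}\big)$$
with $k\ge1$, $u_j\in S$, $u_i\ne\pm u_j$ for $i\neq j$, $a_j^+a_j^-\ge0$ and $a_j:=a_j^++a_j^-\ne0$. The target $f_{\rm t}$ is another teacher, and labels are noiseless.

Ordinary ReLU teachers have $a_j^-=0$. We call a teacher *even* if $a_j^+=a_j^-$ for all $j$. Set
$$A=\sum_j|a_j|,\qquad U=\{\pm u_1,\dots,\pm u_k\},\qquad \delta_j(w)=\min\{|w-u_j|,|w+u_j|\}.$$

As in Tahir et al. (2025), the model is $f=\frac1m\sum_ic_i\sigma_{w_i}$ with $w_i\in S$. Neuron $i$ starts at $z_i\sim\tau$ with zero output weight. Pretraining minimizes
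$$\|f-f_{\rm s}\|^2+\frac\eta m\sum_{i=1}^m\big(c_i^2+\lambda|w_i-z_i|^2\big).\tag{1}$$
Small $\lambda>0$ is rich and large $\lambda$ is lazy. Their experiment penalizes only the hidden weights. We anchor the output weights too, since otherwise a vanishing fraction of the neurons could fit the source at vanishing cost.

We take $m\to\infty$ and then $\eta\to0$ (Appendix A). A network is then a probability law $\pi$ of triples $(z,w,c)$ with $z\sim\tau$, and it computes $f_\pi=\int c\,\sigma_w\,d\pi$. A *pretrained network* is a solution of
$$\min_\pi\ \Omega(\pi):=\int\big(c^2+\lambda|w-z|^2\big)\,d\pi\quad\text{subject to}\quad f_\pi=f_{\rm s}.\tag{2}$$
Solutions exist by Lemma B.3, and our results apply to all of them.

Let $\mu$ be the law of $w$ and let $Z$ be its support. The feature space $\mathcal H$ is the closed span of $\{\sigma_w:w\in Z\}$. We define the *moat*, the *irreducible error* and its worst value on one neuron by
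$$M=S\setminus(Z\cup-Z),\qquad\mathcal E(f)=\operatorname{dist}(f,\mathcal H)^2,\qquad\mathcal E_{\max}=\sup_{v\in S}\mathcal E(\sigma_v).$$
Before pretraining $Z=S$, so every teacher has zero irreducible error. Any positive value is therefore damage done by pretraining.

*Linear transfer* is any rule that selects an element of $\mathcal H$ from $n$ target samples. The *scratch* model minimizes $\Omega$ among networks that interpolate those samples. Following Tahir et al. (2025), the transferability is the expected difference of their population risks, $\mathcal T=\mathbb E(\mathcal R_{\rm sc}-\mathcal R_{\rm lt})$.

**Lemma 2.2.** *We have $\limsup_{n\to\infty}\mathcal T\le-\mathcal E(f_{\rm t})$. If a neuron of $f_{\rm t}$ lies in $M$, then $\mathcal E(f_{\rm t})>0$.*

The proof is in Appendix B.3.

## 3. Even teachers: an exactly solvable model

### 3.1 Pretrained models consume their nearest neurons

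For radii $\rho_1,\dots,\rho_k>0$, define the cells
$$C_j=\big\{z:\ \rho_j^2-\delta_j(z)^2>0\ \text{ and }\ \rho_j^2-\delta_j(z)^2>\rho_i^2-\delta_i(z)^2\ \text{for all }i\ne j\big\}.$$
Up to a null set, they partition the union of the caps $\{\delta_j<\rho_j\}$.

**Theorem 3.1.** *Let the source be even. The equations*
$$\sqrt\lambda\,\rho_j\,\tau(C_j)=|a_j|,\qquad j=1,\dots,k,\tag{3}$$
*have a unique solution, and the pretrained network is unique. A neuron initialized in $C_j$ moves to the nearer of $\pm u_j$ and takes output weight $\operatorname{sign}(a_j)\sqrt\lambda\rho_j$. Almost every other neuron stays at its initial position with output weight zero.*

*Each $\rho_j$ decreases continuously and strictly with $\lambda$. There is $\lambda_c\in(0,\infty)$ such that $Z=U$ if and only if $\lambda\le\lambda_c$. For $k=1$, $\lambda_c=A^2/2$.*

We prove Theorem 3.1 in Appendix B.4. The pretrained kernel consists of spikes at the source neurons, plus the initial kernel *with the surrounding caps removed*.

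In particular, the measure of the moat equals the fraction $p=\sum_j\tau(C_j)$ of neurons that moved. A target formed by adding $k'$ independent uniform neurons to the source therefore lies in $\mathcal H$ with probability exactly $(1-p)^{k'}$.

### 3.2 Linear transfer is not monotone in task similarity

For $0<\theta<r<\pi/2$, define
$$\Psi_d(\theta,r)=\frac{2\,\Gamma(\frac{d-1}2)}{3\pi^{3/2}\,\Gamma(\frac d2+1)}\left(\frac{\cos\theta-\cos r}{\sin r}\right)^3\big(1-J_d(\xi)^2\big),\tag{4}$$
where
$$J_d(\xi)=\frac32\int_0^1\sqrt q\,\Big(1+\frac\xi q\Big)^{-\frac{d-1}2}dq,\qquad\xi=\frac{\tan^2(\theta/2)}{\tan^2(r/2)-\tan^2(\theta/2)}.$$
Let $d^-$ and $d^+$ denote $d$ rounded down and up to an even integer.

**Theorem 3.2.** *Let $u,v\in S$ make an angle $\theta$, where $0<\theta<r<\pi/2$.*

*(a) If $Z\setminus\{\pm u\}$ has no point at angle less than $r$ from $u$ or $-u$, then $\mathcal E(\sigma_v)\ge\frac12\Psi_{d^+}(\theta,r)$.*

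*(b) If $Z=-Z$, and $Z$ contains $u$ and a collar $\{w:r\le\angle(w,u)\le r'\}$ with $r'>r$, then $\mathcal E(\sigma_v)\le\Psi_{d^-}(\theta,r)$.*

*Moreover,*
$$\Psi_d(\theta,r)\asymp d^{-3/2}(r-\theta)^3\min\{1,\ d\theta^2/r^2\}.\tag{5}$$

We prove Theorem 3.2 in Appendix B.5. Consider the source $\frac a2|u\cdot x|$ with $\lambda>\lambda_c$. Both parts apply, with $r$ the angular radius of its cap. The error is zero at $\theta=0$, reaches the order of its maximum already at $\theta=r/\sqrt d$, and is exactly zero for $r\le\theta\le\pi/2$. Thus pretraining leaves an orthogonal neuron representable and loses a nearly identical one. This reverses the ordering given by $\sin^2\theta$ in the linear model.

### 3.3 The phase diagram has a discontinuity

**Theorem 3.3.** *Let the source be even, with $k<d/2$ and $|u_i\cdot u_j|\le\frac12$ for $i\ne j$. Then*
$$\mathcal E_{\max}\ge\frac12-\frac1{2\pi}\quad\text{if }\lambda\le\lambda_c,\qquad\mathcal E_{\max}\asymp d^{-3/2}\Big(\frac{A^2}\lambda\Big)^{3/(2d)}\quad\text{if }\lambda>\lambda_c.$$

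We prove Theorem 3.3 in Appendix B.6. In high dimension, crossing $\lambda_c$ lowers the worst error from order one to order $d^{-3/2}$, even though almost all neurons still sit on the source. This is a rigorous benefit of anchoring. Further gains are very expensive: reaching a sufficiently small constant multiple of $d^{-3/2}$ requires $\lambda/A^2$ to be exponential in $d$.

## 4. General ReLU teachers

A general teacher has a linear part. A pair of opposite neurons computes $\sigma_w-\sigma_{-w}=w\cdot x$, so neurons anywhere on the sphere can help to fit that part. These neurons move, and they could in principle refill the caps. We do not have a closed form for the minimizer in this case, but we can prove that the moat persists.

### 4.1 Anchoring cannot eliminate negative transfer

**Theorem 4.1.** *For every source and every $\lambda>0$, the moat is a nonempty open set whose closure contains a source neuron.*

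We prove Theorem 4.1 in Appendix B.7. With Lemma 2.2, it gives targets arbitrarily close to the source for which transfer is negative at all large $n$: move one source neuron slightly into $M$.

The error on one neuron can be small in high dimension. With three neurons, almost the whole target can be lost.

**Theorem 4.2.** *Let $v\in M$, let $e\perp v$ be a unit vector, and put $v_\pm=v\cos t\pm e\sin t$. The target $f_{\rm t}=\sigma_{v_+}+\sigma_{v_-}-2(\cos t)\sigma_v$ satisfies*
$$\lim_{t\downarrow0}\ \mathcal E(f_{\rm t})/\|f_{\rm t}\|^2=1.$$

We prove Theorem 4.2 in Appendix B.8. Each of these targets lies in the feature space of the untrained network.

### 4.2 Weak anchoring sparsifies the kernel exactly

**Theorem 4.3.** *Suppose $u_1,\dots,u_k$ are linearly independent, and let $s_0$ be the least singular value of the matrix they form. If $\lambda<A^2/(4+\sqrt k/s_0)$, then $Z$ is exactly the set of source neurons with nonzero coefficient. As $\lambda\to0$, the masses of $\mu$ at $u_j$ and $-u_j$ tend to $|a_j^+|/A$ and $|a_j^-|/A$.*

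We prove Theorem 4.3 in Appendix B.9. It is the counterpart, for problem (2), of the kernel sparsification observed numerically by Tahir et al. (2025).

### 4.3 Strong anchoring repairs typical targets first

**Theorem 4.4.** *Let $\Lambda=\sqrt\lambda/A\ge1/\sqrt2$. For every source:*

*(a) Every $w\in Z\setminus U$ satisfies $\delta_j(w)\ge(|a_j|/\sqrt\lambda)^{1/d}-4\sqrt{d/\Lambda}$ for all $j$.*

*(b) $\mathbb E_{v\sim\tau}\,\mathcal E(\sigma_v)\le\sqrt2/\Lambda$.*

*(c) $\mathcal E_{\max}\lesssim\Lambda^{-3/d}$.*

*(d) If $k\le2^d$, $|u_i\cdot u_j|\le\frac12$ for $i\ne j$, and $\Lambda\ge(256d)^2$, then $\mathcal E_{\max}\gtrsim d^{-3/2}\Lambda^{-3/d}$.*

*For any fixed source, $\mathcal E_{\max}=\Theta(\lambda^{-3/(2d)})$ as $\lambda\to\infty$.*

We prove Theorem 4.4 in Appendix B.10. By (a), the moat surrounds every source neuron once $\lambda$ is large. By (b), experiments on randomly oriented target neurons can easily miss it.

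## 5. Conclusion

An anchored network builds each source feature out of the features that most resemble it. The resulting moat exists at every finite anchoring strength, and it makes the irreducible error non-monotone in task similarity. The mechanism also suggests a remedy. Freezing a random positive fraction of the hidden weights keeps $Z=S$, which no uniform anchor achieves.

Our theorems concern global minimizers that fit the source exactly. They do not describe gradient flow, which can select different interpolants (Whittle et al., 2026). They also concern the error that remains at large target sample size. They therefore do not contradict the finite-sample experiment of Tahir et al. (2025), but they show that in this model its conclusion cannot extend to all targets. Whether gradient flow digs a moat remains open.

## Impact Statement

This work is theoretical. It suggests that evaluations of frozen representations should include small perturbations of the pretraining task as well as distant tasks.

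## A. The infinite-width limit

Let $\pi_{m,\eta}$ be the empirical law of $(z_i,w_i,c_i)$ at a global minimizer of (1). We show that, almost surely, every weak limit point as $m\to\infty$ and then $\eta\to0$ solves (2).

Fix a solution of (2), with value $\Omega^*$, and draw comparison weights from its conditional law given each $z_i$. By the law of large numbers in $L_2$, their objective tends to $\eta\Omega^*$. Sublevel sets of $\Omega$ are weakly compact. On them $c$ is uniformly integrable, so $\pi\mapsto f_\pi$ is continuous. Since $\Omega$ is lower semicontinuous, every limit point $\pi_\eta$ as $m\to\infty$ satisfies
$$\|f_{\pi_\eta}-f_{\rm s}\|^2+\eta\,\Omega(\pi_\eta)\le\eta\,\Omega^*.$$
Letting $\eta\to0$ proves the claim.

The error floor also passes to this limit. Suppose a probe has output weights with $\frac1m\sum_i(c_i')^2$ bounded. By Cauchy–Schwarz, every limit of $\frac1m\sum_ic_i'\delta_{w_i}$ has a density in $L_2(\mu)$. The limiting predictor lies in $\mathcal H$, so its risk is at least $\mathcal E(f_{\rm t})$.

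## B. Proofs

### B.1 Two comparable kernels

For a finite signed measure $\zeta$ on $S$, write $f_\zeta=\int\sigma_w\,d\zeta$ and $\|\zeta\|_K^2=\iint K(w\cdot w')\,d\zeta\,d\zeta$, where
$$K(t)=\tfrac2\pi\big(\sqrt{1-t^2}+t\arcsin t\big).$$
Then $K(w\cdot w')=\mathbb E|w\cdot x||w'\cdot x|$ (Cho and Saul, 2009). Splitting $\sigma_w$ into its even and odd parts gives
$$\|f_\zeta\|^2=\tfrac14\|\zeta\|_K^2+\tfrac14\Big|\int w\,d\zeta\Big|^2.\tag{6}$$
We compare $K$ with
$$\tilde K(w\cdot w')=\tfrac2{3\pi}\big(|w-w'|^3+|w+w'|^3\big).$$

**Lemma B.1.** *In every dimension, $\frac12\|\zeta\|_{\tilde K}^2\le\|\zeta\|_K^2\le\|\zeta\|_{\tilde K}^2$.*

*Proof.* Powers of $w\cdot w'$ are positive semidefinite kernels, so it suffices to compare Taylor coefficients. Both functions are even, and $\tilde K(0)/K(0)=4\sqrt2/3\in[1,2]$. With $b_i=\binom{2i}i4^{-i}$,
$$K''(t)=\frac2\pi\sum_{i\ge0}b_it^{2i},\qquad\tilde K''(t)=\frac{2\sqrt2}\pi\sum_{i\ge0}b_{2i}t^{2i}.$$
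Since $b_{i+1}/b_i=(2i+1)/(2i+2)$, the sequence $b_i$ decreases and $\sqrt i\,b_i$ increases. Hence $1\le\sqrt2\,b_{2i}/b_i\le\sqrt2$. ∎

All even coefficients of $K$ are positive. By (6) and the density of polynomials,
$$f_\zeta=0\iff\int w\,d\zeta=0\ \text{ and }\ \zeta(E)+\zeta(-E)=0\text{ for all Borel }E.\tag{7}$$

For $Y\subset S$, let $V_K(v|Y)$ be the infimum of $\|\delta_v-\alpha\|_K^2$ over signed measures $\alpha$ with finite support in $Y$. Orthogonal projection in the reproducing kernel Hilbert space (RKHS) of $K$ gives
$$V_K(v|Y)=\sup\{F(v)^2:\ \|F\|_{\rm RKHS}\le1,\ F|_Y=0\}.\tag{8}$$
The same holds for $\tilde K$, and Lemma B.1 gives $\frac12V_{\tilde K}\le V_K\le V_{\tilde K}$. By (6),
$$\mathcal E(\sigma_v)\ge\tfrac14V_K(v|Z),\quad\text{with equality if }Z=-Z\text{ and }v\in\operatorname{span}Z.\tag{9}$$
All these quantities depend only on inner products. They are unchanged when we embed $S$ in a sphere of higher dimension.

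Now let $d$ be even, $N=d-1$ and $s=d/2+1$, so that $2s-N=3$. We use the differential operator
$$P=\prod_{i=1}^s\Big(-\Delta_S+\big(\tfrac N2+i-1\big)\big(\tfrac N2-i\big)\Big).$$
Let $\Sigma:\mathbb R^N\to S$ be inverse stereographic projection and let $\omega(y)=2/(1+|y|^2)$. The conformal covariance of $P$ (Branson, 1995; Graham, 2007) states that
$$(PF)\circ\Sigma=\omega^{-N-3/2}\,(-\Delta)^s\big(\omega^{-3/2}F\circ\Sigma\big).\tag{10}$$
The fundamental solution of $(-\Delta)^s$ on $\mathbb R^N$ is $\kappa|y|^3$, where $\kappa=\Gamma(-\frac32)/(4^s\pi^{N/2}\Gamma(s))>0$.

**Lemma B.2.** *For even $d$, the RKHS of $\tilde K$ consists of the even functions in the Sobolev space $H^s(S)$. Its squared norm is $\frac{3\pi\kappa}4\int_SF\,PF$, with respect to surface measure.*

*Proof.* On spherical harmonics of degree $l$, the operator $P$ has eigenvalue $\Gamma(l+d+\frac12)/\Gamma(l-\frac32)$. For even $l$ this is positive and of order $(1+l)^{2s}$. The form is therefore equivalent to the squared $H^s$ norm on even functions.

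The identity $|\Sigma y-\Sigma y'|^2=\omega(y)\omega(y')|y-y'|^2$ and (10) give $P(\kappa|\cdot-w'|^3)=\delta_{w'}$. Thus $P$ maps the kernel section at $w'$ to $\frac2{3\pi\kappa}(\delta_{w'}+\delta_{-w'})$. Since $s>N/2$, this section lies in $H^s$, and it reproduces the values of even functions. ∎

### B.2 A dual certificate for pretraining

Let $\nu_{\rm s}=\sum_j(a_j^+\delta_{u_j}+a_j^-\delta_{-u_j})$ and $\nu_\pi=\int c\,\delta_w\,d\pi$. Let $\mathcal G$ be the space of continuous functions $g$ on $S$ such that
$$g(w)-g(-w)=2\,\ell\cdot w\quad\text{for some }\ell\in\mathbb R^d.$$
By (7), $\pi$ is feasible for (2) exactly when $\nu_\pi-\nu_{\rm s}$ annihilates $\mathcal G$. In that case $\nu_\pi(\{u_j,-u_j\})=a_j$. Define
$$h_g(z)=\max_{w\in S}\big[g(w)^2-\lambda|w-z|^2\big]\ \ge\ g(z)^2.$$

**Lemma B.3.** *Problem (2) has a solution. There is $g\in\mathcal G$ such that, with $h=h_g$, every point in the support of every solution satisfies*
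$$c=g(w),\qquad g(w)^2=h(z)+\lambda|w-z|^2.\tag{11}$$

*Proof.* Set
$$D(g)=2\int g\,d\nu_{\rm s}-\int h_g\,d\tau,\qquad L(\pi,g)=\Omega(\pi)+2\int g\,d(\nu_{\rm s}-\nu_\pi).$$
Then
$$L(\pi,g)-D(g)=\int\Big[(c-g(w))^2+\big(h_g(z)-g(w)^2+\lambda|w-z|^2\big)\Big]d\pi,\tag{12}$$
and both terms of the integrand are nonnegative.

**Part 1: $D$ has a maximizer.** Since $D(g)\le2A\|g\|_\infty-\|g\|_\infty^2+4\lambda$, a maximizing sequence is bounded, and so are its vectors $\ell$. Given $g$, put
$$\psi(w)=\min_z\big(h_g(z)+\lambda|w-z|^2\big)^{1/2}.$$
This function is $\sqrt\lambda$-Lipschitz and satisfies $|g|\le\psi\le\|g\|_\infty$. Any $g'$ with $|g'|\le\psi$ has $h_{g'}\le h_g$. The functions
$$g_+(w)=\min\{\psi(w),\ \psi(-w)+2\ell\cdot w\},\qquad g_-(w)=\max\{-\psi(w),\ -\psi(-w)+2\ell\cdot w\}$$
belong to $\mathcal G$ with the same $\ell$, and $-\psi\le g_-\le g\le g_+\le\psi$.

Fix an even Lipschitz function $\chi:S\to[0,1]$ with $\chi(u_j)=1$ if $a_j>0$ and $\chi(u_j)=0$ if $a_j<0$. Replacing $g$ by $\chi g_++(1-\chi)g_-\in\mathcal G$ does not decrease $D$, and it makes the sequence uniformly Lipschitz. The Arzelà–Ascoli theorem now gives a maximizer $g$.

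**Part 2: there is no duality gap.** Fix $B>\|g\|_\infty$, and let $\Pi_B$ be the compact convex set of networks with $|c|\le B$. The function $D_B(g')=\min_{\pi\in\Pi_B}L(\pi,g')$ is concave. It equals $D(g')$ when $\|g'\|_\infty\le B$, because a measurable choice of $(w,c)$ for each $z$ makes (12) vanish. So $g$ is a local, and hence global, maximizer of $D_B$ on $\mathcal G$.

The function $L$ is affine and continuous in each argument, and $\Pi_B$ is compact. The minimax theorem (Sion, 1958) gives $\min_{\Pi_B}\sup_{\mathcal G}L=D(g)$. The supremum equals $\Omega(\pi)$ for feasible $\pi$ and is infinite otherwise. Thus some feasible network has $\Omega=D(g)$.

By (12), this network is optimal, and the integrand vanishes almost everywhere for every solution. Continuity extends (11) to the support. ∎

From now on $g$, $h$ and $\ell$ refer to this certificate. We write $\nu=\nu_\pi=g\mu$ and $G=\|g\|_\infty$. The support of $\pi$ is compact, so every $w\in Z$ and every $z\in S$ occurs in it.

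We use two cap estimates:
$$\tau\{\delta_j\le t\}\le t^{d-1},\qquad\tau\{z:|z-u|\le t\}\ge\tfrac12(t/2)^{d-1}\quad(t\le2).\tag{13}$$
The second is Lemma 2.3 of Ball (1997). For the first, note that $1-(z\cdot u_j)^2\le\delta_j(z)^2$. The left side has the law $\mathrm{Beta}(\frac{d-1}2,\frac12)$, whose distribution function at $y$ is at most $y^{(d-1)/2}$.

**Lemma B.4.**

*(i) For $w\in Z$ and $w'\in S$, $|g(w')|\le|g(w)|+\sqrt\lambda\,|w-w'|$.*

*(ii) If $w\in Z\setminus U$ and $g(w)\ne0$, then $-w\in Z$ and $g(w)g(-w)\le0$.*

*(iii) If $\lambda\ge A^2/2$, then $G/\sqrt\lambda\le4(A/\sqrt\lambda)^{1/d}$.*

*Proof.* For (i), choose $z$ as in (11). Then $|g(w')|\le(h(z)+\lambda|w'-z|^2)^{1/2}$, and the triangle inequality gives the claim.

For (ii), take a small ball $E$ around $w$ that misses $U$. Then $\nu(E)$ is nonzero and has the sign of $g(w)$. By (7), $\nu(-E)=-\nu(E)$, so $-E$ contains a point of $Z$ where $g$ has the opposite sign. Now shrink $E$.

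For (iii), equation (11) and feasibility give
$$\int h\,d\tau\le\int c^2\,d\pi=\int g\,d\nu_{\rm s}\le AG.$$
Put $\rho=G/\sqrt\lambda$. Within distance $\rho/2$ of a maximizer of $|g|$ we have $h\ge\frac34G^2$. If $\rho>4$, this holds on all of $S$ and forces $A/\sqrt\lambda>3$, contrary to the hypothesis. Otherwise (13) gives $\frac38G(\rho/4)^{d-1}\le A$, so $(\rho/4)^d\le A/\sqrt\lambda$. ∎

### B.3 Proof of Lemma 2.2

Write $f_{\rm t}=f_{\nu_{\rm t}}$ and let $A_{\rm t}=|\nu_{\rm t}|(S)$. Drawing $w$ from $|\nu_{\rm t}|/A_{\rm t}$ independently of $z$, with $c=\pm A_{\rm t}$, represents $f_{\rm t}$ at cost $A_{\rm t}^2+2\lambda$. The residual of the scratch model is therefore some $f_\zeta$ with $|\zeta|(S)\le B:=2\sqrt{A_{\rm t}^2+2\lambda}$. It vanishes on the sample, so
$$\mathcal R_{\rm sc}\le B^2\sup_{w,w'\in S}\big|(\mathbb E-\hat{\mathbb E})\,\sigma_w\sigma_{w'}\big|,$$
where $\hat{\mathbb E}$ is the sample mean. This class is continuous in a compact parameter and has integrable envelope $|x|^2$. The uniform law of large numbers gives $\mathbb E\mathcal R_{\rm sc}\to0$. Since $\mathcal R_{\rm lt}\ge\mathcal E(f_{\rm t})$, the first claim follows.

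Now let $v\in M$ be a target neuron, so that $a:=\nu_{\rm t}(\{\pm v\})\ne0$. Embed $S$ in dimension $d^+$. Choose a smooth even $F$ with $F(v)=1$ that vanishes on $Z$ and at the target neurons other than $\pm v$. By Lemma B.2, $F$ lies in the RKHS of $\tilde K$. For $\alpha$ supported in $Z$, Lemma B.1 and (6) give
$$|a|=\Big|\int F\,d(\nu_{\rm t}-\alpha)\Big|\le2\sqrt2\,\|F\|_{\rm RKHS}\,\|f_{\rm t}-f_\alpha\|.$$
Hence $\mathcal E(f_{\rm t})>0$. ∎

### B.4 Proof of Theorem 3.1

**Part 1: the radii.** Over $y\in[0,\infty)^k$, maximize
$$\sum_j2|a_j|\sqrt{y_j/\lambda}-\int\max\big\{0,\ \max_j(y_j-\delta_j^2)\big\}\,d\tau.$$
This function tends to $-\infty$ at infinity. Its maximum is interior because the square root has infinite slope at zero. Since $\delta_j(z)^2=2-2|z\cdot u_j|$ and $u_i\ne\pm u_j$, ties in the integrand have measure zero. The first-order conditions are thus (3), with $\rho_j^2=y_j$.

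Let $\rho$ and $\rho'$ solve (3) for $\lambda\le\lambda'$, and choose $j$ to maximize $\rho_j'^2-\rho_j^2$. If this maximum is nonnegative, then $C_j(\rho')\supseteq C_j(\rho)$, and (3) forces $\lambda'=\lambda$ and $\rho_j'=\rho_j$. This proves strict monotonicity. For $\lambda'=\lambda$, exchanging $\rho$ and $\rho'$ proves uniqueness. One-sided limits in $\lambda$ also solve (3), which proves continuity.

**Part 2: the network.** Each cell is symmetric, so the stated network places weight $a_j/2$ on each of $\pm u_j$. It is therefore feasible.

Let $\hat g$ equal $\operatorname{sign}(a_j)\sqrt\lambda\rho_j$ at $\pm u_j$ and zero off $U$. By (7), $\int c\,\hat g(w)\,d\pi$ is the same for all feasible $\pi$. Minimizing $\Omega$ is thus equivalent to minimizing
$$\int\big[(c-\hat g(w))^2+\lambda|w-z|^2-\hat g(w)^2\big]\,d\pi.$$
Fix $z\notin U$. Over $w\notin U$, the integrand has minimum $0$, attained only at $(w,c)=(z,0)$. Over $w=\pm u_j$, its minimum is $\lambda(\delta_j(z)^2-\rho_j^2)$. The stated rule is the unique pointwise minimizer for almost every $z$, so it is the unique solution of (2).

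**Part 3: the threshold.** The quantity $\min_z\max_j(\rho_j^2-\delta_j(z)^2)$ decreases continuously and strictly with $\lambda$. It is positive for small $\lambda$, since $\rho_j\ge|a_j|/\sqrt\lambda$. It is negative for large $\lambda$, since $\rho_j\le G/\sqrt\lambda\to0$ by Lemma B.4(iii). Let $\lambda_c$ be its zero.

For $\lambda\le\lambda_c$, the cells cover $S$ up to a null set. For $\lambda>\lambda_c$, a nonempty open set of neurons stays in place. When $k=1$, the threshold is $\rho_1=\sqrt2$, and (3) gives $\lambda_c=A^2/2$. ∎

### B.5 Proof of Theorem 3.2

**Part 1: the kernel of a cap.** Suppose first that $d$ is even. Let $H_r$ be the subspace of the RKHS of $\tilde K$ whose functions are supported in the two closed caps of angular radius $r$ around $\pm u$. Take $\Sigma(0)=u$, so that the cap around $u$ corresponds to the ball $B_R$ with $R=\tan(r/2)$.

By (10) and Lemma B.2, the map $F\mapsto\bar F=\omega^{-3/2}F\circ\Sigma|_{B_R}$ identifies $H_r$ with $H_0^s(B_R)$. The squared norm becomes $\frac{3\pi\kappa}2\int\bar F(-\Delta)^s\bar F$, because the two caps contribute equally.

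Boggio's formula (see Gazzola et al., 2010, Lemma 2.27) gives the Dirichlet Green function of $(-\Delta)^s$ on $B_R$:
$$G_R(y,y')=\frac{\Gamma(N/2)}{4^s\pi^{N/2}\Gamma(s)^2}\,|y-y'|^{2s-N}\int_0^{1/\xi}\frac{t^{s-1}}{(1+t)^{N/2}}\,dt,\qquad\xi=\frac{R^2|y-y'|^2}{(R^2-|y|^2)(R^2-|y'|^2)}.$$
On the cap, the reproducing kernel of $H_r$ is therefore $Q=\frac2{3\pi\kappa}\,\omega(y)^{3/2}\omega(y')^{3/2}G_R(y,y')$.

A point at angle $\theta$ from $u$ has $|y|=\tan(\theta/2)$, and
$$\frac{\omega(y)(R^2-|y|^2)}R=2\beta(\theta),\qquad\beta(\theta):=\frac{\cos\theta-\cos r}{\sin r}.$$
Substituting $t=q/\xi$ and using $\Gamma(-\frac32)=4\sqrt\pi/3$, we obtain
$$Q(v,v')=\frac{8\,\Gamma(\frac{d-1}2)}{3\pi^{3/2}\,\Gamma(\frac d2+1)}\,\beta(\theta)^{3/2}\beta(\theta')^{3/2}J_d(\xi).\tag{14}$$
On the diagonal, $\xi=0$ and $J_d=1$. For $v'=u$, $\xi$ takes the value in (4). Consequently
$$\sup\{F(v)^2:\ F\in H_r,\ \|F\|_{\rm RKHS}\le1,\ F(u)=0\}=Q(v,v)-\frac{Q(v,u)^2}{Q(u,u)}=4\Psi_d(\theta,r).\tag{15}$$

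**Part 2: the bounds.** For (a), embed $S$ in dimension $d^+$. Every function in (15) vanishes on $Z$, so (8) gives $V_{\tilde K}(v|Z)\ge4\Psi_{d^+}$. Lemma B.1 and (9) prove (a).

For (b), intersect $Z$ with a subspace of dimension $d^-$ containing $u$ and $v$. This can only increase $V_K$. An even Sobolev function that vanishes on the collar is the sum of an element of $H_r$ and a function supported away from both closed caps. These two parts are orthogonal because $P$ is a differential operator. Discarding the second part preserves the values at $u$ and $v$ and does not increase the norm. Thus $V_K\le V_{\tilde K}\le4\Psi_{d^-}$, and the equality case of (9) proves (b).

If we drop the hypothesis $u\in Z$, the same argument gives
$$\mathcal E(\sigma_v)\le\tfrac14Q(v,v)\lesssim d^{-3/2}r^3\qquad(0\le\theta<r).\tag{16}$$

**Part 3: the order of magnitude.** The ratio of gamma functions in (4) is $\asymp d^{-3/2}$. Also
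$$\beta(\theta)=\frac{2\sin\frac{r+\theta}2\,\sin\frac{r-\theta}2}{\sin r}\asymp r-\theta.$$
Bernoulli's inequality gives
$$1-(1+N\xi)^{-1/2}\le1-J_d(\xi)\le\min\{1,\tfrac32N\xi\}.$$
Hence $1-J_d^2\asymp\min\{1,N\xi\}\asymp\min\{1,d\theta^2/r^2\}$, which proves (5). ∎

### B.6 Proof of Theorem 3.3

Let $W=\operatorname{span}U$. If $\lambda\le\lambda_c$, every element of $\mathcal H$ depends only on the projection of $x$ onto $W$. For $v\perp W$, independence gives $\mathcal E(\sigma_v)\ge\operatorname{Var}\sigma_v=\frac12-\frac1{2\pi}$.

If $\lambda>\lambda_c$, some point lies outside all the closed caps, so every $\rho_j<\sqrt2$. Let $r<\pi/2$ be the largest angular radius. Equations (3) and (13) give $\rho_j^d\ge|a_j|/\sqrt\lambda$, and $k^{1/d}\le2$. With Lemma B.4(iii), this gives
$$\tfrac12(A/\sqrt\lambda)^{1/d}\le\max_j\rho_j\le4(A/\sqrt\lambda)^{1/d}.$$
The upper bound is trivial if $\lambda<A^2/2$. Thus $r\asymp(A^2/\lambda)^{1/(2d)}$.

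For the lower bound on $\mathcal E_{\max}$, apply Theorem 3.2(a) at the center of the largest cap. Use the radius $\min\{r,\pi/3\}$, which excludes the other source neurons, and take $\theta$ to be half of it.

For the upper bound, fix $v$ and choose a unit vector $u\in W$ with $v\in\mathbb Ru\oplus W^\perp$ and $v\cdot u\ge0$. This subspace has dimension $d-k+1\ge\max\{4,d/2\}$. Its unit vectors satisfy $|w\cdot u_j|\le|w\cdot u|$, so its whole band $\{|w\cdot u|\le\cos r\}$ lies in $Z$. Either $v$ is in this band and $\mathcal E(\sigma_v)=0$, or (16) applies within the subspace. ∎

### B.7 Proof of Theorem 4.1

The moat is open and symmetric. Suppose that its closure misses $U$, so that $Z\cup-Z$ contains a neighborhood of $U$.

By Lemma B.4(ii), $g(w)g(-w)\le0$ on $(Z\cup-Z)\setminus U$. By continuity this also holds on $U$. Since $2\ell\cdot w=g(w)-g(-w)$, every $w\in Z$ satisfies
$$g(w)\,\ell\cdot w\ge0,\qquad|g(w)|\le2|\ell\cdot w|.$$
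Feasibility and Assumption 2.1 now give
$$\int_S|\ell\cdot w|\,d|\nu|=\int\ell\cdot w\,d\nu=\int\ell\cdot w\,d\nu_{\rm s}\le\sum_j|a_j||\ell\cdot u_j|\le\int_U|\ell\cdot w|\,d|\nu|.$$
Therefore $\int_{S\setminus U}g^2\,d\mu\le2\int_{S\setminus U}|\ell\cdot w|\,d|\nu|=0$, and $g$ vanishes on $Z\setminus U$.

Choose $u\in\{\pm u_1\}$ with $\nu(\{u\})\ne0$. Then $g(u)\ne0$ and $\mu(\{u\})>0$. A point $w\ne u$ close to $u$ has $g(w)\ne0$, so $w\notin Z$. Our supposition then gives $-w\in Z\setminus U$, and hence $g(-w)=0$. Thus $g(w)=2\ell\cdot w$ near $u$, and $g$ is smooth there.

By (11), if a neuron moves from $z$ to $u$, then $u$ maximizes $g(w)^2+2\lambda\,w\cdot z$ on $S$. The first-order condition determines the component of $z$ orthogonal to $u$. This leaves at most two possible values of $z$. Since $\tau$ has no atoms, $\mu(\{u\})=0$, a contradiction. ∎

### B.8 Proof of Theorem 4.2

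Embed $S$ in dimension $d^+$. Constants in this proof may depend on $d$, $v$ and $Z$. Let $\zeta=\delta_{v_+}+\delta_{v_-}-2(\cos t)\delta_v$. It differs from the second difference $\zeta_0=\delta_{v_+}+\delta_{v_-}-2\delta_v$ by a measure of mass $O(t^2)$.

Near $\vartheta=0$,
$$K(\cos\vartheta)=\cos\vartheta+\tfrac2\pi\big(\sin|\vartheta|-|\vartheta|\cos\vartheta\big),\qquad\tilde K(\cos\vartheta)=\tfrac{16}{3\pi}\big(|\sin\tfrac\vartheta2|^3+\cos^3\tfrac\vartheta2\big).$$
Each equals $\frac2{3\pi}|\vartheta|^3$ plus a $C^4$ function. The squared kernel norm of $\zeta_0$ is a fourth difference of the corresponding function. Writing $K_\Delta=\tilde K-K$, which is positive semidefinite by Lemma B.1, we obtain
$$\|\zeta\|_K^2=\tfrac{16}{3\pi}t^3(1+o(1)),\qquad\|\zeta\|_{K_\Delta}=O(t^2).$$

Let $\alpha$ be supported in $Z$, and put $F(w)=\int\tilde K(w\cdot w')\,d\alpha(w')$. Then $\|F\|_\infty\le C\|\alpha\|_{\tilde K}$, and $PF=0$ in a fixed neighborhood of $v$. Interior elliptic estimates bound the $C^2$ norm of $F$ near $v$ by $C\|\alpha\|_{\tilde K}$. By Lemma B.1,
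$$|\langle\zeta,\alpha\rangle_K|\le\Big|\int F\,d\zeta\Big|+\|\zeta\|_{K_\Delta}\|\alpha\|_{K_\Delta}\le Ct^2\|\alpha\|_K.$$

Since $\int w\,d\zeta=0$, equation (6) gives $\|f_{\rm t}\|^2=\frac14\|\zeta\|_K^2$ and $|\langle f_{\rm t},f_\alpha\rangle|\le Ct^2\|f_\alpha\|$. The projection of $f_{\rm t}$ onto $\mathcal H$ thus has squared norm $O(t^4)$, while $\|f_{\rm t}\|^2$ is of order $t^3$. ∎

### B.9 Proof of Theorem 4.3

We have $A\le|\nu|(S)\le G$. Put $g_0=\sqrt{G^2-4\lambda}>0$. Since $h\ge G^2-4\lambda$, equation (11) gives $g_0\le|g|\le G$ on $Z$.

Let $B=|\nu|(S\setminus U)$ and $t_j=a_j^+-\nu(\{u_j\})=\nu(\{-u_j\})-a_j^-$. Testing feasibility against linear functions gives $\int_{S\setminus U}w\,d\nu=2\sum_jt_ju_j$, so
$$\sum_j|t_j|\le\frac{\sqrt k\,B}{2s_0}.$$
Testing it against $g$ gives
$$g_0B\le\int_{S\setminus U}g\,d\nu=\sum_jt_j\big(g(u_j)-g(-u_j)\big).$$

Each summand is at most $|t_j|(G-g_0)$. Indeed, if $a_j>0$ and $t_j>0$, then $\nu(\{-u_j\})>0$, so $g(-u_j)\ge g_0$. The other cases follow by changing signs or exchanging $u_j$ and $-u_j$.

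Since $G-g_0\le2\lambda/g_0$, we conclude that $g_0^2B\le\lambda\sqrt k\,B/s_0$. The hypothesis gives $g_0^2\ge A^2-4\lambda>\lambda\sqrt k/s_0$. Hence $B=0$, every $t_j$ vanishes, and $\nu=\nu_{\rm s}$.

It follows that $\mu=|\nu_{\rm s}|/|g|$. Its total mass is one, so $g_0\le A\le G$. Therefore $|g|\to A$ on $Z$ as $\lambda\to0$. ∎

### B.10 Proof of Theorem 4.4

We first bound the optimal cost. With probability $q=A/\sqrt{2\lambda}\le1$, independently of $z$, send a neuron to $w\sim|\nu_{\rm s}|/A$ with $c=\pm A/q$. Otherwise leave it at its initialization. This network is feasible, so the pretrained network satisfies
$$\Omega\le A^2/q+2\lambda q=2A\sqrt{2\lambda}.\tag{17}$$

**Part (a).** The odd part of $g$ is $\ell\cdot w$, so
$$|\ell|^2/d\le\int g^2\,d\tau\le\int h\,d\tau\le\Omega.$$
By (17), $2|\ell|/\sqrt\lambda\le4\sqrt{d/\Lambda}$.

Let $G_j=\max\{|g(u_j)|,|g(-u_j)|\}$. By (11), neurons at $\pm u_j$ started in $\{\delta_j\le G_j/\sqrt\lambda\}$. Then (13) gives $|a_j|\le G_j(G_j/\sqrt\lambda)^{d-1}$, that is,
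$$G_j/\sqrt\lambda\ge(|a_j|/\sqrt\lambda)^{1/d}.$$

It remains to show that $G_j\le2|\ell|+\sqrt\lambda\,\delta_j(w)$ for $w\in Z\setminus U$. If $g(w)=0$, Lemma B.4(i) bounds $|g|$ at the nearer of $\pm u_j$ by $\sqrt\lambda\,\delta_j(w)$, and the value at the other differs by at most $2|\ell|$. If $g(w)\ne0$, Lemma B.4(ii) gives $\pm w\in Z$ and $|g(\pm w)|\le2|\ell|$. We then apply Lemma B.4(i) at both $w$ and $-w$.

**Part (b).** Splitting into even and odd parts gives $\|\sigma_z-\sigma_w\|^2\le\frac12|z-w|^2$. Integrating against $\pi$ and using (17),
$$\mathbb E_{v\sim\tau}\,\mathcal E(\sigma_v)\le\Omega/(2\lambda)\le\sqrt2/\Lambda.$$

**Part (c).** Put $\rho=G/\sqrt\lambda$. By Lemma B.4(iii), it suffices to prove $\mathcal E(\sigma_v)\lesssim\rho^3$. Since $\mathcal E(\sigma_v)\le\frac12$, we may assume $\rho\le\frac1{10}$.

By (11), every point of $S$ is within $\rho$ of $Z$. Apply this to $\sqrt{1-4\rho^2}\,v+2\rho e$ for each unit vector $e\perp v$. We obtain $w\in Z$ with $w\cdot e>0$ and $|w-v|\le4\rho$. By convex separation, the projections onto $v^\perp$ of the points of $Z$ within $4\rho$ of $v$ have zero in their convex hull. Hence $v=\sum_i\alpha_iw_i$ for finitely many such points, with $\alpha_i\ge0$ and $\sum_i\alpha_i\le2$. Then
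$$\sum_i\alpha_i\sigma_{w_i}(x)-\sigma_v(x)=\sum_i\alpha_i\big[\sigma_{w_i}(x)-\mathbf 1_{\{v\cdot x>0\}}\,w_i\cdot x\big].$$
Almost everywhere, the $i$th bracket equals $|w_i\cdot x|$ where $w_i\cdot x$ and $v\cdot x$ have opposite signs, and zero elsewhere. In planar polar coordinates, its squared norm is at most $\frac2\pi\angle(w_i,v)^3\lesssim\rho^3$. The triangle inequality proves (c).

**Part (d).** Choose $j$ with $|a_j|\ge A/k$. The hypotheses and $d\ge4$ give
$$(|a_j|/\sqrt\lambda)^{1/d}\ge\tfrac12\Lambda^{-1/d},\qquad4\sqrt{d/\Lambda}\le\tfrac14\Lambda^{-1/d}.$$
By (a) and the separation of the source neurons, Theorem 3.2(a) applies at $u_j$ with $r=\frac14\Lambda^{-1/d}$. Taking $\theta=r/2$ in (5) proves (d).

Finally, fix any source and let $\lambda\to\infty$. The subtracted term in (a) is $O(\lambda^{-1/4})=o(\lambda^{-1/(2d)})$, and the source neurons are a fixed distance apart. So Theorem 3.2(a) applies with $r$ of order $\lambda^{-1/(2d)}$. Together with (c), this gives $\mathcal E_{\max}=\Theta(\lambda^{-3/(2d)})$. ∎
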